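# Minimax Regret for Learning Finite-Horizon Restless Multi-Action Bandits from a Generative Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $N$ heterogeneous restless arms with multiple actions and an activation budget $K$. A learner draws $\Lambda$ samples from every state-action pair of every arm and then controls the system for $T$ steps. We show that, up to logarithmic factors, the minimax regret against the exact optimal policy is
$$KT\min\Big\{1,\sqrt{T\min\{N/K,\,T\}/\Lambda}\Big\}.$$
Our bounds match if $N\ge KT$, if the number of states is bounded, or if $\Lambda$ exceeds an explicit polynomial. They need no mixing, indexability or non-degeneracy condition. In particular, a sample size independent of the number of states and logarithmic in $N/K$ suffices. The algorithm is risk-averse planning on the empirical model. A polynomial-time variant has the same state-free statistical error and is asymptotically optimal as the system grows.

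These results replace the $O(SAK\sqrt T)$ regret bound stated for this protocol by Xiong, Li and Singh, which we show is false. For arms that forget their initial state, we also obtain the optimal exponent $2/3$ when sampling consumes time, and $\sqrt T$ regret when it runs alongside play.

## 1 Introduction

This paper concerns learning to control a restless multi-armed multi-action bandit, R(MA)²B for short. Every arm is a Markov decision process (MDP) that moves whether or not it is activated, and all arms draw on one budget at each step. The binary version goes back to Whittle [2], and exact planning is intractable [3]. With known parameters and a fixed horizon, fluid policies lose $O(\sqrt N)$ [4]. Smaller losses are possible under non-degeneracy [5, 6] or uniqueness of the fluid solution [7].

For unknown parameters, Xiong, Li and Singh [1] proposed to query a generative model $\Lambda$ times per state-action pair, plan once, and execute the plan. Their main theorem states a regret of $O(SAK\sqrt T)$ with $\Lambda=O(\sqrt T)$, where $S$ and $A$ measure the state and action spaces of one arm. Its appeal is that the budget appears in place of the number of arms. However, it fails already for two one-state arms (Proposition 1). We therefore ask what the best true guarantee for this protocol is.

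Earlier work leaves this open. Firstly, the minimax theory of generative models [8, 9, 10] is tabular, and the joint state space here is exponential. Bounds for factored MDPs [11] avoid the exponential but do not account for a budget. Secondly, the restless bandit algorithms of [12] and [13] attain regret $\tilde O(\sqrt T)$ and $\tilde O(T^{2/3})$, but require ergodic or birth-death arms and have constants that grow with $N$. Thirdly, the closest result, by Wu, Zurek, Wang and Xie [14], bounds the per-arm gap for heterogeneous arms by $\tilde O(N\sqrt{S/\Lambda})+O(N^{-1/2})$. It concerns average reward under uniform mixing and allows more general costs than ours. It needs $\Lambda\gg SN^2$, and it does not vanish as $\Lambda\to\infty$.

Our contributions are as follows.

- **Minimax regret.** We prove the bound $O(KT^2\sqrt{\log(2N/K)/\Lambda})$, in which $S$ and $A$ do not appear, and sharper bounds for $N<KT$. A matching lower bound shows that the difficulty grows like $\sqrt N$ up to $N=KT$ and then saturates (Theorems 2 and 3). This is the main result.
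- **A low-complexity policy.** A polynomial-time algorithm attains the first bound plus $\tilde O(T\sqrt{AK})$ (Theorem 4). For fixed $K/N$, $T$ and $A$, it is asymptotically optimal however slowly $\Lambda$ grows.
- **Long runs.** Under a single-arm coalescence condition, we bound the regret as defined in [1] with only logarithmic dependence on $N$ and the optimal exponent of $T$ (Theorem 5).

**Notation.** We write $pf$ for the mean of $f$ under $p$. The letters $c,C$ denote positive absolute constants that may change between lines, and $\tilde O$ hides logarithms of the parameters. We put
$$\ell=1+\log(1+N/K),\qquad \iota=\log(3NSAT\Lambda).$$

## 2 System Model

We use the model of [1]. Each arm has a state space $\mathcal S$ of size $S$ and actions $\mathcal A=\{0,\dots,A\}$. Action $a$ costs $a$, and the budget is an integer with $1\le A\le K\le N$. The feasible joint actions form the set
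$$\mathbb A=\Big\{a\in\mathcal A^N:\sum_na_n\le K\Big\},\qquad|\mathbb A|\le\binom{N+K}{K}\le e^{K\ell}.$$

Given its state and action, arm $n$ produces an *outcome* $y_n=(r_n,s_n')\sim P_n(\cdot\mid s_n,a_n)$, independently of the other arms. Rewards lie in $[0,1]$, and action $0$ earns nothing, so a step earns at most $K$. Replacing each reward by a coin with that mean, we may assume $y_n\in\mathcal Y=\{0,1\}\times\mathcal S$. We realize outcomes as $F_n(s_n,a_n,\omega_{n,t})$ with independent *noise* variables $\omega_{n,t}$.

Let $P_{s,a}$ be the product law of the joint outcome. For $v:\mathcal S^N\to\mathbb R$, write $r+v$ for the function $y\mapsto\sum_nr_n+v(s')$. The optimal values satisfy
$$V_t(s)=\max_{a\in\mathbb A}P_{s,a}(r+V_{t+1}),\qquad V_{T+1}=0.$$
Let $R_n$ be the total reward of arm $n$, and let $R=\sum_nR_n$. The initial joint state $s_1$ is arbitrary.

## 3 Near-Optimal Risk-Averse Policy

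We begin with known parameters. For $\theta>0$ define
$$\rho_\theta(p,f)=-\theta^{-1}\log\big(pe^{-\theta f}\big).$$
This is increasing and concave in $f$, commutes with adding constants, and is at most $pf$. The risk-averse values of Howard and Matheson [15] are
$$U_t^\theta(s)=\max_{a\in\mathbb A}\rho_\theta(P_{s,a},r+U^\theta_{t+1}),\qquad U^\theta_{T+1}=0.\tag{1}$$

**Theorem 1.** *For every instance and all $\theta>0$, $t$ and $s$,*
$$\frac{1-e^{-\theta T}}{\theta T}\,V_t(s)\le U_t^\theta(s)\le V_t(s).$$
*In particular, $V_t-U_t^\theta\le\theta KT^2/2$.*

**Remark 1.** For a general MDP with rewards in $[0,K]$, the difference can be of order $\theta K^2T^2$. Theorem 1 saves a factor $K$, as if the $R_n$ were independent, although the policy couples them. The proof compares the system with and without the reward of one arm, as in the dynamic pivot mechanism [16]. It feeds this comparison into the entropy method for self-bounding functions [17]. Bounds of variances by means for another class of MDPs appear in [18].

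## 4 Reinforcement Learning for the Risk-Averse Policy

### 4.1 The Learning Problem

The learner receives $\Lambda$ independent outcomes for each arm, state and action, and then plays for $T$ steps. Its regret is
$$\Delta=V_1(s_1)-\mathbb E[R].$$
This is the policy execution regret of [1].

The *total regret* of [1] is $T\xi-\mathbb E[R]$, where $\xi$ is the optimal average reward. There, sampling is *charged*: each step samples one pair per arm, so sampling occupies $S(A+1)\Lambda$ of the $T$ steps. We count these steps as earning nothing.

The next statement is a form of the classical obstruction to explore-then-commit [19].

**Proposition 1.** *Let $S=A=K=1$. Suppose either that $N=T\ge2$, or that $N=2$ and the learner ignores rewards seen during play. Then on some instance it loses at least $T'/(32\sqrt{\Lambda+1})$ in $T'\le T$ steps of play. Its total regret is therefore $\Omega(T^{2/3})$, and $\Omega(T^{3/4})$ if $\Lambda=O(\sqrt T)$.*

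Both cases cover the algorithm of [1], so Theorem 2 of [1] is false as stated. The error lies in its Lemma 7, which takes the true reward of the learned policy to be at least the optimal reward.

### 4.2 A Generative Model Based Learning Algorithm

**Algorithm 1** (parameter $\theta$).

1. Form empirical laws $\hat P^t_n(\cdot\mid s,a)$ in one of two ways.
   - *Split:* use a separate batch of $B=2\lfloor\Lambda/(2T)\rfloor$ samples for each $t$.
   - *Pooled:* use the same $B=2\lfloor\Lambda/2\rfloor$ samples for all $t$.
2. Solve (1) with the product laws $\hat P^t_{s,a}$ in place of $P_{s,a}$. Call the solution $\hat U_t$.
3. At each step, play an action attaining the maximum in this recursion.

Risk aversion acts as a variance penalty, in the spirit of [20]. No confidence sets are needed.

### 4.3 Regret Bound

Our main results are the following two theorems.

**Theorem 2.** *Run Algorithm 1 with $\theta=\sqrt{\Gamma/(T\Lambda)}$ in any of these configurations:*

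- *(a) split, with $\Gamma=T\ell$;*
- *(b) pooled, with $\Gamma=SN\iota/K$;*
- *(c) pooled, with $\Gamma=N\iota/K$, provided $\Lambda\ge SN^2T^3\iota$.*

*If $B=0$, stay passive. Then on every instance*
$$\Delta\le C\,KT\min\Big\{1,\sqrt{T\Gamma/\Lambda}\Big\}.$$

**Theorem 3.** *Let $S\ge3$, $T\ge384$ and $\Lambda\ge1$. For every learner, even one that keeps learning during play, there is an instance with unichain arms on which*
$$\Delta\ge c\,KT\min\Big\{1,\sqrt{T\min\{N/K,T\}/\Lambda}\Big\}.$$

The regret has two parts. The first is the amount by which $\hat U_1$ underestimates $V_1$, and Theorem 1 controls it. The second is the sum of the Bellman errors along the trajectory. Risk aversion gives these errors an exponential upper tail at scale $1/(\theta B)$. In case (a) we fix the noise, as in [21]. At most $e^{KT\ell}$ trajectories then remain, whatever the number of states.

**Remark 2.** Up to logarithms, Theorem 3 matches (a) when $N\ge KT$, matches (b) when $S$ is bounded, and matches (c) when $N<KT$. In these regimes, regret $\varepsilon KT$ for small $\varepsilon$ requires, and is achieved with,
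$$\Lambda=\tilde\Theta\big(T\min\{N/K,T\}/\varepsilon^2\big).$$
Theorem 3 also shows that the unichain assumption alone permits no uniform sublinear total regret, since $\Lambda\le T$ forces $\Delta\ge cKT$.

### 4.4 A Low-Complexity Algorithm

Algorithm 1 solves a dynamic program on $\mathcal S^N$. Replacing the budget by prices separates it across arms.

**Theorem 4.** *There is a learner that always respects the budget, uses $\mathrm{poly}(N,S,A,T,\Lambda)$ arithmetic operations (including $\exp$ and $\log$), and on every instance satisfies*
$$\Delta\le C\Big(KT^2\sqrt{\ell/\Lambda}+T\sqrt{AK\log(2KT)}\Big).$$

**Remark 3.** For fixed $K/N$, $T$ and $A$, the gap per arm is $O(\Lambda^{-1/2}+\sqrt{\log N/N})$. Asymptotic optimality, stated in [1] for known parameters and finitely many classes, thus holds for unknown and fully heterogeneous arms.

### 4.5 Long Runs

Start $S$ copies of an arm in its $S$ states and give them the same noise and actions. The arm has *coalescence time* at most $\tau$ if $F_n$ can be chosen so that all copies agree after $\tau$ steps with probability at least $1/2$, for every non-anticipating choice of actions. This resembles the synchronization assumption of [22]. It holds with $\tau=\lceil1/p\rceil$ if, for each action, the next-state laws share a component of mass $p$.

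**Theorem 5.** *Suppose every arm has coalescence time at most a known $\tau$. With charged sampling, some learner has total regret*
$$\tilde O\big(K^{4/3}\tau(SA)^{1/3}T^{2/3}\big).$$
*If instead the simulator supplies one sample per arm during each step of play, some learner has total regret $\tilde O\big((K\tau)^{3/2}\sqrt{SAT}\big)$.*

By Proposition 1, no choice of $\Lambda$ or policy lowers the exponent $2/3$ while keeping the dependence on $N$ polylogarithmic.

## 5 Conclusion

We determined how the regret of generative-model learning for R(MA)²B scales with the number of arms, the budget, the horizon and the sample size. Three limitations remain. When $N<KT$ and $\Lambda$ is below the threshold in (c), our bounds differ by up to $\sqrt{\min\{S,KT/N\}}$, apart from logarithms. The learners of Theorems 2 and 5 take exponential time. Finally, we do not claim that the powers of $K$ and $\tau$ in Theorem 5 are optimal.

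## Appendix A. Proof of Theorem 1

Call a function on $\mathcal Y^N$ *$b$-stable* if changing one coordinate changes its value by at most $b$. Write $U_t=U^\theta_t$, and let $U^n_t$ solve (1) with the reward of arm $n$ deleted.

**Lemma 1.** *$U_t^n$ does not depend on the state of arm $n$, and $U^n_t\le U_t\le U_t^n+T-t+1$. Hence $r+U_{t+1}$ is $T$-stable. The same holds for $V$ and $\hat U$.*

*Proof.* Use backward induction. The first claim holds because the laws are products and $\mathbb A$ does not depend on the state. The second follows from monotonicity and $0\le r_n\le1$. ∎

Let $\mathbb P$ be the trajectory law of a deterministic policy $\pi$ attaining the maxima in (1). Define $d\mathbb Q\propto e^{-\theta R}d\mathbb P$ and $\psi(x)=x-1-\log x$.

**Lemma 2.** $\mathrm{KL}(\mathbb Q\|\mathbb P)\le\sum_n\mathbb E_{\mathbb Q}\,\psi(e^{\theta R_n})$.

*Proof.* Let $R_{<t}$ and $R_{n,<t}$ denote rewards earned before time $t$. Put
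$$Z_t=e^{-\theta(R_{<t}+U_t(s_t))},\qquad Z_t^n=e^{-\theta(R_{<t}-R_{n,<t}+U^n_t(s_t))},\qquad Y^n_t=Z^n_t/Z_t.$$
Under $\mathbb P$, the process $Z$ is a martingale. The process $Z^n$ is a submartingale, because the actions of $\pi$ are feasible in the recursion for $U^n$. Since $d\mathbb Q/d\mathbb P=Z_{T+1}/Z_1$, it follows that $Y^n$ is a $\mathbb Q$-submartingale. Lemma 1 gives $Y^n_t\ge1$, and $Y^n_{T+1}=e^{\theta R_n}$.

We use the following consequence of the sub-additivity of entropy [17, Chapters 4 and 6]. Let $f>0$ be a function of independent variables with $\mathbb Ef=1$, and let $f_n>0$ not depend on the $n$th variable. Then
$$\mathbb E[f\log f]\le\sum_n\mathbb E[f\,\psi(f_n/f)].$$
Apply this to the outcomes at time $t$, conditionally on the past, with $f=Z_{t+1}/Z_t$ and $f_n=Z^n_{t+1}/Z^n_t$. Taking $\mathbb Q$-expectations and summing over $t$ gives
$$\mathrm{KL}(\mathbb Q\|\mathbb P)\le\sum_n\sum_t\mathbb E_{\mathbb Q}\,\psi(Y^n_{t+1}/Y^n_t).$$
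Now use the identity
$$\psi(y'/y)=\psi(y')-\psi(y)-(1-1/y)(y'-y).$$
For $y=Y^n_t$ and $y'=Y^n_{t+1}$, the product $(1-1/y)(y'-y)$ has nonnegative $\mathbb Q$-mean. The other terms telescope, and $\psi\ge0$. ∎

We can now prove the theorem. The upper bound follows from $\rho_\theta(p,f)\le pf$. For the lower bound take $t=1$; the argument for later $t$ is identical.

The function $\Phi(\theta)=\theta U_1^\theta(s)$ is the maximum of $-\log\mathbb E_\pi e^{-\theta R}$ over finitely many deterministic Markov policies. It is therefore Lipschitz, and $\Phi(\theta)/\theta\to V_1(s)$ as $\theta\to0$. Wherever it is differentiable, its derivative equals that of a maximizing term. Thus $\Phi'=\mathbb E_{\mathbb Q}R$ and $\mathrm{KL}(\mathbb Q\|\mathbb P)=\Phi-\theta\Phi'$.

By convexity, $\psi(e^{\theta x})\le x\big((e^{\theta T}-1)/T-\theta\big)$ for $x\in[0,T]$. Lemma 2 then yields
$$\Phi\le\Phi'\,(e^{\theta T}-1)/T.$$
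So $\Phi(\theta)/(1-e^{-\theta T})$ is nondecreasing. Its limit at $0$ is $V_1(s)/T$, which proves the lower bound. The last assertion follows from $(1-e^{-x})/x\ge1-x/2$ and $V_t\le KT$. ∎

## Appendix B. Proof of Theorem 2

### B.1 One Empirical Backup

Let $p=\bigotimes_np_n$ and $\hat p=\bigotimes_n\hat p_n$, where the $\hat p_n$ are independent empirical laws of $B$ samples each. Assume that $B\ge40$ is even, and put $\beta=B/20$. Define
$$X^+(f)=\rho_\theta(\hat p,f)-pf,\qquad X^-(f)=\rho_{2\theta}(p,f)-\rho_\theta(\hat p,f).$$

**Lemma 3.** *If $f$ is a fixed $T$-stable function and $\theta T\le1$, then $\mathbb Ee^{\beta\theta X^\pm(f)}\le1$.*

*Proof.* The function $g=-\theta f$ is $1$-stable. We must show
$$\mathbb E(\hat pe^g)^{-\beta}\le e^{-\beta pg},\qquad \mathbb E(\hat pe^g)^\beta\le(pe^{2g})^{\beta/2}.\tag{2}$$

*First inequality, one arm.* Assume $pg=0$, so that $|g|\le1$, and let $\sigma^2=pg^2$. For the values $g,g'$ at two independent samples, put
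$$u=\log\frac{e^g+e^{g'}}2=\frac{g+g'}2+\log\cosh\frac{g-g'}2.$$
Since $\log\cosh x\ge0.4x^2$ for $|x|\le1/2$, we have $\mathbb Eu\ge\sigma^2/5$. Since $u$ lies between $g$ and $g'$, we have $|u|\le1$ and $\mathbb Eu^2\le2\sigma^2$. Hence
$$\mathbb Ee^{-u/10}\le1-\mathbb Eu/10+\mathbb Eu^2/100\le1.$$
Group the samples into $B/2$ pairs. Concavity of the logarithm gives $\beta\log\hat pe^g\ge\sum_iu_i/10$, and the $u_i$ are independent.

*First inequality, $N$ arms.* Let $g_n$ be the conditional mean of $g$ under $p$ given the first $n$ coordinates, and let $M_n=\hat pe^{g_n}$. Let $\nu$ be the law proportional to $e^{g_{n-1}}\bigotimes_{i<n}\hat p_i$. Jensen's inequality gives
$$M_n/M_{n-1}\ge\hat p_ne^d,\qquad d(y)=\int\big(g_n(x,y)-g_{n-1}(x)\big)\,\nu(dx).$$
The function $d$ has $p_n$-mean zero and oscillation at most $1$. It depends only on the samples of earlier arms. Given those samples, $(M_n/M_{n-1})^{-\beta}$ therefore has mean at most $1$. Multiply over $n$, noting that $M_0=e^{pg}$.

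*Second inequality, one arm.* Normalize $G=e^g$ so that $pG=1$. Its range has length at most $e-1$, so its variance $v$ is below $1$. Then
$$\mathbb E(\hat pG)^\beta\le\mathbb Ee^{\beta(\hat pG-1)}=\big(pe^{(G-1)/20}\big)^B\le e^{\beta v/20}\le(1+v)^{\beta/2}.$$

*Second inequality, $N$ arms.* We use the usual tensorization of hypercontractive inequalities. Condition on the samples of arm $N$. The function $G'=\hat p_NG$ has a $1$-stable logarithm, so the induction hypothesis applies to it. Minkowski's inequality, valid because $\beta\ge2$, and the one-arm case give
$$\|\hat pG\|_\beta^2\le\|p_{<N}G'^2\|_{\beta/2}\le p_{<N}\|G'\|_\beta^2\le pG^2.$$
The norms are taken over the samples. ∎

We will use a standard consequence. If $m$ variables satisfy $\mathbb Ee^{bX_i}\le1$ with $b>0$, then
$$\mathbb E\max_iX_i\le\frac{\log m}b,\qquad\Pr\Big(\max_iX_i>\frac{\log(m/\eta)}b\Big)\le\eta.\tag{3}$$

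### B.2 Regret Decomposition

Since $\Delta\le KT$, we may assume $\Lambda\ge80T\Gamma$. Then $B\ge40$ and $\theta T\le1$. We must show $\Delta\le C\theta KT^2$, and we will use $\Gamma/(\Lambda\theta)=\theta T$. Put
$$e_t(s,a)=\rho_\theta(\hat P^t_{s,a},r+\hat U_{t+1})-P_{s,a}(r+\hat U_{t+1}).$$
Telescoping along the learner's trajectory gives
$$V_1(s_1)-\mathbb E[R\mid\text{samples}]=V_1(s_1)-\hat U_1(s_1)+\mathbb E\Big[\sum_te_t(s_t,a_t)\,\Big|\,\text{samples}\Big].\tag{4}$$

### B.3 The Regret in Case (a)

The law $\hat P^t_{s,a}$ has mean $P_{s,a}$ and is independent of $\hat U_{t+1}$. The mean of a minimum is at most the minimum of the means, so backward induction gives $\mathbb Ee^{-\theta\hat U_t(s)}\le e^{-\theta U_t^\theta(s)}$. By Jensen's inequality and Theorem 1,
$$\mathbb E\hat U_1(s_1)\ge V_1(s_1)-\theta KT^2/2.$$

Now fix the noise of the execution phase. Each sequence in $\mathbb A^T$ determines a trajectory that does not depend on the samples. Along it, $e_t$ depends only on batches $t,\dots,T$. Integrate out batches $1,2,\dots,T$ in that order. Lemmas 1 and 3 give
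$$\mathbb E\exp\Big(\beta\theta\sum_te_t(s_t,a_t)\Big)\le1.\tag{5}$$
The learner follows one of these at most $e^{KT\ell}$ trajectories. By (3) and $\beta\ge\Lambda/(40T)$, the last term of (4) has mean at most $KT\ell/(\beta\theta)\le40\theta KT^2$.

### B.4 The Regret in Case (b)

Let $\delta$ be the largest value of
$$pg-\log\hat pe^g\qquad\text{or}\qquad\log\hat pe^g-\tfrac12\log pe^{2g}$$
over all single-arm laws $p=P_n(\cdot\mid s,a)$ and all $g\in[0,1]^{\mathcal Y}$. Both expressions are $2$-Lipschitz in the supremum norm and are unchanged by adding a constant to $g$. Applying (2) and (3) on a grid of mesh $1/\Lambda$ gives
$$\mathbb E\delta\le\frac{\log\big(2NS(A+1)(\Lambda+1)^{2S}\big)}\beta+\frac2\Lambda\le\frac{CS\iota}\Lambda.$$

The maps $g\mapsto p_ng$ and $g\mapsto\frac12\log p_ne^{2g}$ preserve $1$-stability. We may therefore replace the empirical laws one arm at a time. This shows $X^\pm(f)\le N\delta/\theta$ simultaneously for all joint pairs $(s,a)$ and all $T$-stable $f$.

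Hence $e_t\le N\delta/\theta$, and by induction $\hat U_1\ge U_1^{2\theta}-TN\delta/\theta$. Theorem 1 and (4) give
$$\Delta\le\theta KT^2+2TN\,\mathbb E\delta/\theta\le C\theta KT^2.$$

### B.5 The Regret in Case (c)

Put $x=CN\iota/(\Lambda\theta)=C\theta KT$. With probability at least $1-2/\Lambda$, for all $t$ and all joint pairs $(s,a)$,
$$X^+(r+V_{t+1})\le x,\qquad X^-(r+U^{2\theta}_{t+1})\le x,\qquad\|\hat P_{s,a}-P_{s,a}\|_1\le CN\sqrt{S\iota/\Lambda}\le C/T.$$
The first two bounds follow from Lemma 3 and (3). The third follows from Hoeffding's inequality over the subsets of $\mathcal Y$, summed over arms.

On this event, induction gives $U_t^{2\theta}-Tx\le\hat U_t\le V_t+Tx$. By Theorem 1,
$$\|\hat U_t-V_t\|_\infty\le C\theta KT^2.$$
Let $q\propto e^{-\theta(r+V_{t+1})}\hat P_{s,a}$. Its density with respect to $\hat P_{s,a}$ is at least $e^{-\theta KT}$. Also $\theta KT^2=\sqrt{NKT^3\iota/\Lambda}\le1$. Hence $\|q-\hat P_{s,a}\|_1\le2\theta KT\le2/T$.

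The law $q$ is the gradient of the concave map $\rho_\theta(\hat P_{s,a},\cdot)$ at $r+V_{t+1}$. Therefore
$$e_t(s,a)\le X^+(r+V_{t+1})+(q-P_{s,a})(\hat U_{t+1}-V_{t+1})\le C\theta KT.$$
So (4) is at most $C\theta KT^2$ on this event. The complementary event contributes at most $2KT/\Lambda\le2\theta KT^2$. ∎

## Appendix C. Proofs of Theorem 3 and Proposition 1

### C.1 The Instances

Set
$$m=\min\{N,\lfloor KT/384\rfloor\}\ge K,\qquad q=\frac K{16mT},\qquad\delta=\frac1{20}\min\{1,(q\Lambda)^{-1/2}\}.$$
Arms $n>m$ move at once to an absorbing state and earn nothing. Each arm $n\le m$ has states $0,1,\star$, starts in $0$, and carries an independent uniform hidden bit $b_n$.

- State $\star$ is absorbing and pays $1$ when activated. No other state pays.
- From $x\in\{0,1\}$, the arm *ripens*, that is, moves to $\star$, with probability $q$ if it is passive and $x=b_n$. In all other cases it ripens with probability $q(1-\delta)$, and we call it *slow* at that step.
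- If it does not ripen, it stays at $x$ when passive and moves to $1-x$ when active.

Any further states lead to $\star$. All arms are unichain.

Let $G_t$ count the ripe arms at time $t$. The reward at time $t$ is at most $\min\{K,G_t\}$. Let $I_t(j)$ be the mean of $\sum_{u=t}^T\min\{K,G_u\}$ given $G_t=j$, in the system where every unripe arm always ripens with probability $q$. Define the *deficit* of a policy as
$$D=I_1(0)-\mathbb E\sum_t\min\{K,G_t\}.$$

**Lemma 4.** *If $w_t$ is the number of slow arms at step $t$, then*
$$\frac{q\delta}2\sum_t(T-t)\,\mathbb E\big[w_t\mathbf 1\{G_t<K/2\}\big]\le D\le q\delta T\sum_t\mathbb Ew_t.$$

*Proof.* By telescoping, $D$ is the sum over $t$ of the expected increase in $I_{t+1}(G_{t+1})$ when all ripening probabilities at step $t$ are raised to $q$. Condition on the history and the action, and raise them one at a time. Slow arm $n$ contributes
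$$q\delta\,\mathbb E[I_{t+1}(J+1)-I_{t+1}(J)],$$
where $J$ counts the other ripe arms at time $t+1$.

The difference in brackets is the expected number of times $u>t$ at which arm $n$ would otherwise be unripe and fewer than $K$ other arms are ripe. It lies in $[0,T]$.

Suppose $G_t<K/2$. At least $K/2$ further arms ripen with probability at most $2mqT/K=1/8$. Arm $n$ ripens later with probability at most $qT\le1/16$. The contribution of arm $n$ is then at least $q\delta(T-t)/2$. ∎

### C.2 The Deficit of an Informed Policy

A policy that knows the bits activates $\min\{K,G_t\}$ ripe arms with action $1$. It spends the remaining budget on arms in state $1-b_n$, also with action $1$. Its expected reward is exactly $I_1(0)-D$.

Let $t_0=\lceil2m/K\rceil\le3m/K\le T/128$. If $G_{t_0}<K/2$, no arm is slow after step $t_0$. The opposite event has probability at most $2mqt_0/K=t_0/(8T)$. Hence $\sum_t\mathbb Ew_t\le2mt_0$, and Lemma 4 gives
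$$D\le mq\delta T^2/64.$$

### C.3 The Deficit of a Learner

Flipping $b_n$ changes only two outcome laws. They are observed $2\Lambda$ times in the samples and at most $T$ times in play. Each observation contributes divergence at most $2q\delta^2$. The total divergence is at most $2q\delta^2(2\Lambda+T)<1/32$, so by Pinsker's inequality the total variation distance is at most $1/8$.

The events "passive in state $0$" and "passive in state $1$" are disjoint. Averaged over the bits, arm $n$ is therefore passive in state $b_n$ at time $t$ with probability at most $9/16$. It is ripe with probability at most $1/16$, and $\Pr(G_t\ge K/2)\le1/8$. It follows that
$$\mathbb E\big[w_t\mathbf 1\{G_t<K/2\}\big]\ge m/4.$$
By Lemma 4, the learner's average deficit is at least $mq\delta T^2/32$.

### C.4 Total Regret

For some choice of bits,
$$\Delta\ge mq\delta T^2/64=KT\delta/1024.$$
Since $(q\Lambda)^{-1/2}=4\sqrt{mT/(K\Lambda)}$ and $m\ge\min\{N,KT\}/768$, Theorem 3 follows. ∎

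### C.5 Proof of Proposition 1

Give all arms Bernoulli rewards of mean $1/2$. Some arm is activated at most $T'/N$ times in expectation. Raise its mean by $\varepsilon=1/(8\sqrt{\Lambda+1})$.

In either case of the proposition, the learner uses at most $\Lambda+1$ rewards of this arm in expectation on the original instance. The divergence is at most $4\varepsilon^2(\Lambda+1)=1/16$, so the total variation distance is below $1/4$. On the new instance, the arm is activated at most $3T'/4$ times in expectation, and the loss is at least $\varepsilon T'/4$.

Each of the $2\Lambda$ sampling steps loses at least $1/2$. The total regret is thus at least $\Lambda+(T-2\Lambda)/(32\sqrt{\Lambda+1})$, which gives both conclusions. ∎

## Appendix D. Proof of Theorem 4

### D.1 The Algorithm

For a large absolute constant $C_0$, let
$$\varepsilon=C_0\Big(T\sqrt{\ell/\Lambda}+\sqrt{A\log(2KT)/K}\Big),\qquad\theta=\varepsilon/T.$$
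We must show $\Delta\le C\varepsilon KT$. If $\varepsilon>1/20$, staying passive suffices. Otherwise form $2T$ batches of size $B=2\lfloor\Lambda/(4T)\rfloor$. With $\beta=B/20$ we have $\beta\varepsilon^2\ge T\ell$, that is, $\ell/(\beta\theta)\le\varepsilon$.

Let $\mathcal L$ be the set of price vectors $\lambda\in\{0,\varepsilon,2\varepsilon,\dots\}^T$ with $\|\lambda\|_1\le2T$. Then $|\mathcal L|\le(3e/\varepsilon)^T\le(9K)^T$. Given $\lambda$, arm $n$ uses the first $T$ batches to solve
$$\hat U_{n,t}(s)=\max_{a\in\mathcal A}\Big\{\rho_\theta\big(\hat P^t_n(\cdot\mid s,a),\,r+\hat U_{n,t+1}\big)-(\lambda_t+\varepsilon)a\Big\},\qquad\hat U_{n,T+1}=0.$$
Let $\pi_n^\lambda$ be the maximizing policy. Note that $0\le\hat U_{n,t}\le T-t+1$.

Suppose all arms follow these policies with no budget enforced. Let $\nu(\lambda)$ be the true expected reward and $u_t(\lambda)$ the true expected cost at time $t$. Simulate $B$ runs, where run $j$ uses sample $j$ of batch $T+t$ at time $t$. Let $\bar u_t(\lambda)$ be their average cost, and put $\underline u_t=(\bar u_t-\varepsilon K)/(1+\varepsilon)$.

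The algorithm combines online gradient ascent [23] with scaled randomized rounding [24].

**Algorithm 2.**

1. Set $x_1=0$ and $J=4N^2T$.
2. For $j=1,\dots,J$, round $x_j$ up to multiples of $\varepsilon$, giving $\lambda_j\in\mathcal L$. Let $x_{j+1}$ be the Euclidean projection of $x_j+(\underline u(\lambda_j)-K\mathbf 1)/(4N^2A)$ onto $\{x\ge0:\|x\|_1\le T\}$.
3. Put $z=\max_t\big(J^{-1}\sum_j\underline u_t(\lambda_j)-K\big)^+$.
4. Each arm independently takes part with probability $(1-7\varepsilon)K/(K+z)$. If it does, it follows $\pi_n^{\lambda_j}$ for its own uniform index $j$. Otherwise it stays passive.
5. The first time the proposed actions exceed the budget, make all arms passive for that step and all later steps.

The number of operations is polynomial.

### D.2 The Good Event

Let $X$ be a sum of independent variables in $[0,b]$. Then $\mathbb Ee^{\pm\varepsilon(X-\mathbb EX)/b}\le e^{\varepsilon^2\mathbb EX/b}$, so
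$$\Pr\big(|X-\mathbb EX|>\varepsilon(\mathbb EX+x)\big)\le2e^{-\varepsilon^2x/b}.\tag{6}$$
Write $V=V_1(s_1)$.

**Lemma 5.** *With probability at least $1-3/K$, for all $\lambda\in\mathcal L$ and all $t$,*
$$|\bar u_t(\lambda)-u_t(\lambda)|\le\varepsilon(u_t(\lambda)+K),\qquad\nu(\lambda)\ge V+\lambda\cdot(u(\lambda)-K\mathbf 1)-C\varepsilon KT.$$

*Proof.* Condition on the first $T$ batches and apply (6) with $b=A/B$ and $x=K$. The exponent is $B\varepsilon^2K/A\ge C_0^2T\log(2KT)$. A union bound gives the first claim with probability $1-1/K$.

For the second claim, put $\hat U_t=\sum_n\hat U_{n,t}$. We bound $\hat U_1(s_1)$ from both sides.

*Upper bound.* The function $r+\hat U_{t+1}$ is $T$-stable, and $\rho_\theta$ is additive over independent arms. With $e_t$ as in B.2, telescoping gives
$$\hat U_1(s_1)=\nu(\lambda)-(\lambda+\varepsilon\mathbf 1)\cdot u(\lambda)+\mathbb E\Big[\sum_te_t\,\Big|\,\text{samples}\Big].$$
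Inequality (5) holds for every fixed sequence $\mathbf a\in\mathcal A^{NT}$. Writing $|\mathbf a|$ for its total cost, we have
$$\sum_{\mathbf a}e^{-\ell|\mathbf a|}\le(1-e^{-\ell})^{-NT}\le(1+K/N)^{NT}\le e^{KT}.$$
Along the actual trajectory, therefore, $\mathbb E\exp(\beta\theta\sum_te_t-\ell|\mathbf a|)\le e^{KT}$. Apply Jensen's inequality given the samples, then Markov's inequality and a union bound. With probability $1-1/K$, for every $\lambda$,
$$\mathbb E\Big[\sum_te_t\,\Big|\,\text{samples}\Big]\le\frac{\ell\|u(\lambda)\|_1+KT+\log(K|\mathcal L|)}{\beta\theta}\le\varepsilon\|u(\lambda)\|_1+C\varepsilon KT.$$
Hence $\hat U_1(s_1)\le\nu(\lambda)-\lambda\cdot u(\lambda)+C\varepsilon KT$.

*Lower bound.* Fix an arm and put $w_t=e^{-\theta\hat U_{n,t}}\le1$. For any action $a$, with $k=(\lambda_t+\varepsilon)a$,
$$w_t-\theta k\le w_te^{-\theta k}\le\hat P_n^t[e^{-\theta r}w_{t+1}]\le\hat P^t_n[w_{t+1}-\theta e^{-\varepsilon}r].$$
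Iterating this shows that $(1-w_1)/\theta$ is at least the empirical value of any policy for the rewards $e^{-\varepsilon}r-k$. Also $\hat U_{n,1}\ge(1-w_1)/\theta$.

For each arm, choose the randomized Markov policy that has the same true state-action marginals as the optimal joint policy. Let $\hat R$ and $\hat u_t$ be the total expected reward and costs of these policies in the empirical model. Then
$$\hat U_1(s_1)\ge e^{-\varepsilon}\hat R-(\lambda+\varepsilon\mathbf 1)\cdot\hat u.$$
Because the batches are independent, $\mathbb E\hat R=V$ and $\mathbb E\hat u_t\le K$. These quantities are sums over arms of independent terms in $[0,T]$ and $[0,A]$, respectively. By (6), with probability $1-1/K$ we have $\hat R\ge V-2\varepsilon KT$ and $\hat u_t\le(1+2\varepsilon)K$ for all $t$. Thus $\hat U_1(s_1)\ge V-K\|\lambda\|_1-C\varepsilon KT$ for every $\lambda$. ∎

### D.3 Total Regret

The failure of Lemma 5 costs at most $3T\le\varepsilon KT$, so we work on its event.

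Projected online gradient ascent with step $d/(G\sqrt J)$ has average regret at most $dG/\sqrt J$, when gradients have norm at most $G$ and comparators lie within distance $d$ of the start [23]. Here $d=T$ and $G=2NA\sqrt T$, so the average regret is at most $AT\le\varepsilon KT$. Therefore
$$\frac1J\sum_jx_j\cdot(\underline u(\lambda_j)-K\mathbf 1)\ge Tz-\varepsilon KT.$$
We have $x_j\le\lambda_j\le x_j+\varepsilon\mathbf 1$ and $u\ge\max\{0,\underline u\}$. Lemma 5 now gives
$$\frac1J\sum_j\nu(\lambda_j)\ge V+Tz-C\varepsilon KT,\qquad\frac1J\sum_ju_t(\lambda_j)\le\frac{1+3\varepsilon}{1-\varepsilon}(K+z)\le(1+5\varepsilon)(K+z).$$

Consider first the process without step 5. Since $V\le KT$, we have $K(V+Tz)/(K+z)\ge V$. The expected reward is thus at least $V-C\varepsilon KT$. The cost $X_t$ at time $t$ has mean at most $(1-2\varepsilon)K$. By (6), the budget is ever exceeded with probability at most $2Te^{-\varepsilon^2K/A}\le1/K$.

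Finally, $R\le\sum_tX_t$ and $\mathbb EX_t^2\le K^2+AK\le2K^2$. By the Cauchy–Schwarz inequality, step 5 loses at most $T\sqrt{2K}\le\varepsilon KT$. ∎

## Appendix E. Proof of Theorem 5

**Lemma 6.** *Let $8\le\Lambda\le T$. Given $\Lambda$ samples per pair, there is a policy whose expected reward over any fixed window of $T'$ steps of the horizon is at least*
$$T'\xi-\tilde O\big(T'(K\tau)^{3/2}/\sqrt\Lambda+K\sqrt\Lambda\big).$$
*Play before the window may depend on the samples.*

We prove the lemma in E.1–E.3. For a large absolute constant $C_1$, put
$$L=\lceil\log_2(NT)\rceil,\quad H=10\tau L,\quad Z=2KH+3K,\quad\varepsilon=C_1ZL^2\sqrt{KH\ell/\Lambda}.$$
The lemma is trivial if $\varepsilon>K$, so assume $\varepsilon\le K$. Then $KH\le\Lambda$ and $Z\le3T$. Also $Z/\varepsilon\le\sqrt\Lambda$.

### E.1 Consequences of Coalescence

Under any non-anticipating control, all arms coalesce within $H$ steps except with probability $N2^{-10L}\le T^{-10}$. This has two consequences.

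First, copying the actions of an optimal policy started elsewhere shows that discounted optimal values differ between states by at most $2KH$. Let the discount factor tend to $1$ along a subsequence. We obtain a state-independent optimal average reward $\xi$, a function $0\le h\le2KH$, and a stationary policy $\pi^*$ with
$$\xi+h(s)=\max_aP_{s,a}(r+h)=P_{s,\pi^*(s)}(r+h).\tag{7}$$

Second, except with probability $T^{-10}$, the pair $(s_t,a_t)$ lies in a set of size at most $|\mathbb A|^{H+1}$ that is determined by the noise alone. To form this set, start from the state $s_1$ at time $\max\{1,t-H\}$ and try every action sequence.

### E.2 The Planning Phase

We use a clipped form of anchored value iteration with recursive sampling [25]. Let $J=\lfloor\Lambda/4\rfloor$. Take disjoint batches of sizes
$$m_0=\lfloor\Lambda/2\rfloor,\qquad m_k=\lceil\Lambda/(4kL)\rceil\quad(1\le k\le J).$$
They fit because $\sum_{k\le J}1/k\le L$. Let $\tilde P_k$ be the empirical law of the $m_k$ joint outcomes in batch $k$. Let $[x]$ denote $x$ clipped to $[0,Z]$.

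The *levels* are $g=K,K-\varepsilon,\dots$, down to the first value that is at most $-3\varepsilon$. For each level, set $v_0=0$ and $Q_0=\tilde P_0r$, and iterate
$$w_k=\big[\max_aQ_{k-1}(\cdot,a)-g\big],\qquad v_k=\frac k{k+1}w_k,\qquad Q_k=Q_{k-1}+\tilde P_k(v_k-v_{k-1}).$$

Let $d_k=\|v_k-v_{k-1}\|_\infty$. Since $\|w_{k+1}-w_k\|_\infty\le d_k$,
$$(k+2)d_{k+1}\le(k+1)d_k+Z/(k+1).$$
Together with $d_1\le Z/2$, this gives $d_k\le ZL/k$. Write $v^g=v_J$ and $Q^g=Q_J$. Then
$$\big\|v^g-[\max_aQ^g(\cdot,a)-g]\big\|_\infty\le d_J+Z/(J+1)\le\varepsilon.\tag{8}$$

For fixed $(g,s,a)$, the error
$$M^g=Q^g-P(r+v^g)=(\tilde P_0-P)r+\sum_k(\tilde P_k-P)(v_k-v_{k-1})$$
is a sum of martingale differences. We have $K^2/m_0+\sum_k(ZL/k)^2/m_k\le CZ^2L^4/\Lambda$. The Azuma–Hoeffding inequality gives
$$\Pr(|M^g(s,a)|>\varepsilon)\le2e^{-cC_1^2KH\ell}.$$

Put $\zeta_t=\max_g(|M^g(s_t,a_t)|-\varepsilon)^+$. There are at most $K/\varepsilon+5\le2T$ levels. A union bound over the levels and the set from E.1 gives $\Pr(\zeta_t>0)\le2T^{-10}$. Moreover, $\zeta_t\le K+2JZ\le2T^2$. So for every non-anticipating control, including one that depends on the samples,
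$$\mathbb E\sum_{t\le3T}\zeta_t\le1/T.\tag{9}$$

### E.3 The Policy Execution Phase

Start at the top level. At each step, lower the level until $\max_aQ^g(s_t,a)\ge g$, and play a maximizing action. If no level remains, stay passive.

Let $g^\circ$ be the level in $(\xi-4\varepsilon,\xi-3\varepsilon]$. Let $\sigma$ be the first time in the window with $\max_aQ^{g^\circ}(s_t,a)<g^\circ$, and put $\sigma=\infty$ if there is none. We first show
$$K\Pr(\sigma<\infty)\le1/T.\tag{10}$$

For the analysis only, switch to $\pi^*$ at time $\sigma$. Let $\sigma'$ be the first subsequent time with $\max_aQ^{g^\circ}(s_t,a)-g^\circ\ge Z$, capped at $\sigma+\lceil Z/\varepsilon\rceil$. Put $f=v^{g^\circ}-h$. For $\sigma\le t<\sigma'$ the upper clip is inactive, so (7) and (8) give
$$f(s_t)\ge P_{s_t,a_t}f+\varepsilon-\zeta_t.$$
By (8), $f(s_\sigma)\le\varepsilon$. Whichever way $\sigma'$ is reached,
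$$f(s_{\sigma'})+\varepsilon(\sigma'-\sigma)\ge Z-\varepsilon-2KH=3K-\varepsilon.$$
Optional stopping and (9) give $(3K-2\varepsilon)\Pr(\sigma<\infty)\le1/T$, which implies (10).

Return to the actual policy. Before $\sigma$, its level $g$ is at least $g^\circ$ and the lower clip is inactive. By (8),
$$P_{s_t,a_t}r\ge\xi-6\varepsilon+v^g(s_t)-P_{s_t,a_t}v^g-\zeta_t.$$
Sum over the times of the window before $\sigma$ and take expectations. The terms in $v^g$ telescope within each level, losing at most $Z$ per level. By (9) and (10), the loss relative to $T'\xi$ is at most
$$6\varepsilon T'+Z(K/\varepsilon+5)+2\le6\varepsilon T'+CK\sqrt\Lambda.$$
This proves Lemma 6. ∎

### E.4 Total Regret

Charged sampling costs at most $KS(A+1)\Lambda$. Take
$$\Lambda=\big\lceil\tau K^{1/3}(T/(SA))^{2/3}\big\rceil$$
and apply Lemma 6 to obtain the first bound. If $\Lambda<8$ or $S(A+1)\Lambda>T$, that bound is already at least $cKT$ and holds trivially.

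When the simulator runs during play, replan after $2^j$ steps for each $j$, with $\Lambda=\lfloor2^j/(S(A+1))\rfloor$. The windows with $\Lambda<8$ cost at most $K\min\{T,CSA\}\le CK\sqrt{SAT}$ in total. By Lemma 6, each later window costs $\tilde O\big((K\tau)^{3/2}\sqrt{SA\,2^j}\big)$. Summing over $j$ gives the second bound. ∎
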